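# Fast Convergence of Manifold-approximated Kernel Alignment Forces Conformal Equivalence of Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Local alignment scores are often read as evidence that two representations share a manifold. We determine how close to one the Manifold-approximated Kernel Alignment (MKA) must be for this conclusion to follow. Let $M$ and $N$ be smooth, closed, connected submanifolds of Euclidean space of the same dimension $d\ge2$. The first representation is an i.i.d. sample of size $n$ from $M$, with density bounded above and below. The second is an arbitrary configuration on $N$ whose variance is bounded below. Use $k\ge n^\alpha$ neighbors for a fixed $\alpha>0$, and put $h=(\log n/n)^{1/d}$. We prove that, almost surely, if $1-\mathrm{MKA}=o(h)$, then the correspondence between the representations converges along a subsequence to a conformal diffeomorphism. The rate is sharp, since a torus and a Klein bottle attain $O(h)$. We then classify the smallest attainable value of $1-\mathrm{MKA}$ for all pairs of surfaces and all conformally equivalent pairs. Unless it decays faster than every power of $h$, its exact order is one of $h,h^2,h^4,h^8,h^{12},\dots$, and the exponent identifies the geometry that the two manifolds share. Every exponent in this list occurs.

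## 1 Introduction

Centered Kernel Alignment (CKA) compares two representations through all pairs of samples (Kornblith et al., 2019). More recent measures compare only neighborhoods (Huh et al., 2024), and much of the evidence that different networks learn similar representations is local in this sense (Gröger et al., 2026). Islam et al. (2026) introduced MKA, which aligns the directed affinities of UMAP (McInnes et al., 2018). Their experiments relate high scores to topological equivalence, and they leave open when local and global criteria are each informative.

We ask what a high MKA score proves about the underlying manifolds. The score is an average, so it tolerates a small set of arbitrarily damaged neighborhoods. A manifold can be cut along such a set and glued into a different one. Moreover, each row of the kernel has its own bandwidth, so the local scale can drift freely. A guarantee must handle both effects, and it should not assume that the correspondence between the representations is continuous.

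We give such a guarantee for noise-free data on closed connected manifolds of equal dimension $d\ge2$, with $k\ge n^\alpha$. One representation is a random sample, and the other is arbitrary as long as it does not collapse to a point. The relevant quantity is the size of $1-\mathrm{MKA}$ compared with the bandwidth scale $h=(\log n/n)^{1/d}$. A defect of order $h$ allows the topology to change. A defect $o(h)$ forces the manifolds to be conformally diffeomorphic. Smaller defects force the intrinsic metrics to agree up to scale, and then force the embeddings to agree to successively higher orders. All of these thresholds are sharp.

Section 2 discusses earlier work and Section 3 recalls MKA. Section 4 states the theorems, Section 5 realizes each rate by an example, and Section 6 lists the limitations. The proofs are in Appendix A.

## 2 Related Works

Several examples separate local from global agreement. Moving a whole cluster can leave neighborhood scores at one (Soares et al., 2026), and representations with identical distance rankings can have CKA near zero (Shi et al., 2026). For a given smooth correspondence, Cayco-Gajic & Pellegrino (2026) write the small-bandwidth limit of CKA as an integral involving the two metric tensors. The link between local rescaling and conformal maps goes back at least to de Silva & Tenenbaum (2002). In our setting the smooth correspondence is a conclusion.

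Ordinal embedding asks when distance comparisons or neighbor graphs determine a configuration up to similarity (Kleindessner & von Luxburg, 2014; Terada & von Luxburg, 2014; Arias-Castro, 2017). Hashimoto et al. (2015) recover distances from a directed neighborhood graph. These results concern domains in $\mathbb R^d$ and exact data. We allow curved manifolds of unknown topology, and errors that are small only on average and may be placed adversarially.

Our methods draw on geometric analysis. Rodin & Sullivan (1987) obtain conformal maps as limits of circle packings by combining local rigidity with an area bound. Kupferman et al. (2019) prove asymptotic rigidity for nearly isometric Sobolev maps between manifolds, and Chambolle et al. (2007) prove rigidity for Euclidean isometries with cracks. We remove small cracks by Lipschitz truncation, following Acerbi & Fusco (1984) and Ambrosio (1994). Sorting limits by powers of a small parameter follows Friesecke et al. (2006), and higher-order agreement of submanifolds is a classical notion of Cartan (see Griffiths, 1974). What is new here is the derivation of local rigidity, compactness and injectivity from the alignment score alone, and the resulting sharp classification.

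## 3 Manifold-approximated Kernel Alignment (MKA)

Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ be two representations. After padding with zeros, both lie in the same $\mathbb R^m$. Write $d_{ij}=|x_i-x_j|$ and $\rho_i=\min_{j\ne i}d_{ij}$. The kernel of $X$ has $K_{ii}=1$ and, for $j\ne i$,

$$
K_{ij}=\begin{cases}\exp\big(-(d_{ij}-\rho_i)/\sigma_i\big)&\text{if }x_j\text{ is one of the }k\text{ nearest neighbors of }x_i,\\0&\text{otherwise.}\end{cases}
$$

The bandwidth $\sigma_i>0$ is chosen so that row $i$ sums to $D=1+\log_2k$. Ties may be broken in any way, and we consider only configurations for which these bandwidths exist. The corresponding quantities for $Y$ are $d'_{ij},\rho_i',\sigma_i'$ and $L$. With $H=I-\frac1n\mathbf 1\mathbf 1^\top$ and the Frobenius inner product, the score and its *defect* are

$$
\mathrm{MKA}(X,Y)=\frac{\langle KH,LH\rangle}{\|KH\|\,\|LH\|},\qquad \delta=\delta(X,Y)=1-\mathrm{MKA}(X,Y).
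$$

## 4 Rigidity of MKA

We make the following assumptions throughout.

- **S1 (manifolds).** $M,N\subset\mathbb R^m$ are fixed smooth, compact, connected submanifolds without boundary, both of dimension $d\ge2$.
- **S2 (sample).** $x_1,x_2,\dots$ are i.i.d. on $M$, with a density bounded between two positive constants.
- **S3 (neighbors).** $n^\alpha\le k\le n-1$ for a fixed $\alpha\in(0,1)$.

Put $h=(\log n/n)^{1/d}$. A sequence of configurations $Y=Y^{(n)}\in N^n$, defined for infinitely many $n$, is *non-collapsing* if $\operatorname{Var}Y=\frac1n\sum_i|y_i-\bar y|^2$ is bounded away from zero. It may depend on $X$ in any way.

A smooth diffeomorphism $f:M\to N$ is *conformal* if its differential at each $x$ is a linear isometry multiplied by some $a(x)>0$. For an integer $s\ge1$, we call $f$ an *$s$-similarity* if, for a constant $a>0$ and uniformly in $x,x'$,

$$
|f(x)-f(x')|=a\,|x-x'|\,\big(1+O(|x-x'|^{2s})\big).
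$$

Chord length and geodesic distance agree up to a relative error $O(|x-x'|^2)$. Hence the 1-similarities are exactly the conformal maps with constant $a$, that is, the intrinsic isometries up to scale.

**Theorem 4.1 (Conformal rigidity).** *Almost surely, the following holds for every non-collapsing sequence $Y$. If $\delta(X,Y)=o(h)$, then there is a conformal diffeomorphism $f:M\to N$ such that, along a subsequence,*

$$
\frac1n\sum_{i=1}^n|y_i-f(x_i)|^2\to0 .
$$

**Theorem 4.2 (Higher-order rigidity).** *In Theorem 4.1, if $\delta=o(h^2)$, then $f$ can be taken to be a 1-similarity. If $\delta=o(h^{4s})$ for an integer $s\ge1$, then $f$ can be taken to be an $(s+1)$-similarity.*

For the converse we also allow cuts. Let $\Sigma$ be the $(d-1)$-skeleton of a smooth triangulation of $M$. An injective map $f:M\setminus\Sigma\to N$ is *piecewise conformal* if, on each $d$-simplex, it extends to a conformal embedding of a neighborhood of the closed simplex.

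**Theorem 4.3 (Attainable rates).** *For a fixed map $f$, almost surely,*

$$
\delta(X,f(X))=\begin{cases}O(h)&\text{if }f\text{ is piecewise conformal},\\O(h^2)&\text{if }f\text{ is a conformal diffeomorphism},\\O(h^{4s})&\text{if }f\text{ is an }s\text{-similarity}.\end{cases}
$$

**Corollary 4.4 (Classification of the best alignment).** *Fix a sufficiently small $v>0$, depending on $M$, $N$ and the density, and let $\delta_n^*=\inf\{\delta(X,Y):Y\in N^n,\ \operatorname{Var}Y\ge v\}$. Almost surely, the following bounds hold for all large $n$, with deterministic constants.*

| Relation between $M$ and $N$ | Order of $\delta_n^*$ |
|---|---|
| Not conformally equivalent | $\gtrsim h$ |
| Not conformally equivalent, both locally conformally flat | $\asymp h$ |
| Conformally equivalent, but not 1-similar | $\asymp h^2$ |
| $s$-similar, but not $(s+1)$-similar | $\asymp h^{4s}$ |
| $s$-similar for every $s$ | $O(h^q)$ for every $q$ |

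*If $M$ and $N$ are real analytic, the last case occurs only when $N$ is the image of $M$ under a similarity of $\mathbb R^m$.*

### 4.1 Interpretation of the Rates

Every surface is locally conformally flat, so the table is complete for $d=2$. The rates are the same for all $k$ allowed by S3, because the row-sum constraint keeps the bandwidths of $X$ at order $h$.

A cut damages a fraction of order $h$ of the rows. A slowly varying scale changes the weights in each row by a relative amount $h$, which costs $h^2$ because the defect is quadratic. Bending changes chord lengths by a relative amount $h^2$ and costs $h^4$. Theorems 4.1 and 4.2 say that no rearrangement of individual points can avoid these costs.

## 5 Examples

### 5.1 Different Topologies

Glue the unit square into a flat torus $M$ and into a flat Klein bottle $N$, and embed both isometrically by Nash's theorem. Draw uniform points in the square, and let $x_i$ and $y_i$ be their two images. Both representations are uniform samples, and the correspondence is piecewise conformal. Hence $1-\mathrm{MKA}\asymp h$. Taking products with circles shows that $o(h)$ in Theorem 4.1 cannot be replaced by $O(h)$ in any dimension $d\ge2$.

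### 5.2 Different Metrics

Let $M$ be a round sphere. Let $N$ be an isometric embedding of a conformal metric on $M$ with nonconstant curvature. Then $\delta_n^*\asymp h^2$. For $d=2$, any non-round ellipsoid is such an $N$, by uniformization.

### 5.3 Different Embeddings

For positive weights $u=(u_1,\dots,u_{s+1})$, consider the closed curve $\gamma_u(\theta)=(\sqrt{u_l}\,e^{\mathrm il\theta})_{l\le s+1}$. Its squared chord length over an angle $\theta$ is $\sum_l2u_l(1-\cos l\theta)$. The coefficient of $\theta^{2q}$ is a nonzero multiple of the moment $\sum_lu_ll^{2q}$. The matrix $(l^{2q})_{1\le l,q\le s+1}$ is invertible, so some $u'$ near $u$ has the same moments for $1\le q\le s$ and a different one for $q=s+1$.

Let $M$ and $N$ be the $d$-fold products of $\gamma_u$ and $\gamma_{u'}$. Matching the angles gives an $s$-similarity. Both manifolds are the same cubic flat torus intrinsically, so every 1-similarity is a signed permutation of the angles followed by a translation. Restricting to a coordinate circle shows that none is an $(s+1)$-similarity. Thus $\delta_n^*\asymp h^{4s}$. In particular, no fixed power of $h$ forces agreement up to a global similarity for all pairs of manifolds.

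## 6 Discussion and Conclusions

An MKA score that tends to one does not imply topological equivalence. Under S1–S3 and non-collapse, a defect $o(h)$ does imply it, and it also recovers a conformal diffeomorphism from the correspondence. The condition is sufficient but not necessary for equal topology. For example, two flat 2-tori that are not conformally equivalent have $\delta_n^*\asymp h$.

The results have several limitations. The lower bounds come from compactness, so their constants are not explicit and depend on $M$ and $N$. We do not treat noise, boundaries, curves, or $k=n^{o(1)}$. For conformally inequivalent manifolds of dimension $d\ge3$ that are not both locally conformally flat, we prove only $\delta_n^*\gtrsim h$, and the exact order remains open.

# Appendix

Section A.1 collects properties of the sample, and Section A.2 proves rigidity inside one neighborhood. Sections A.3–A.5 prove the statements of Section 4 in order.

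## A Proofs

The positive constants $c,C$ do not depend on $n$ or on the location in $M$, and $n$ is always large. Multiplying $h$ by a constant does not affect the statements, so from now on $h=(A\log n/n)^{1/d}$ for a large constant $A$. Note that $D\asymp\log n$.

### A.1 Preliminaries

Fix a deterministic maximal $h$-separated set $Z\subset M$, so that $|Z|\asymp h^{-d}$. The *window* at $z\in Z$ is $V_z=\{i:|x_i-z|<4h\}$. The windows cover the sample with bounded overlap. For $i\in V_z$, let $v_i\in T_zM\cong\mathbb R^d$ be the orthogonal projection of $(x_i-z)/h$. Then $x_i=z+hv_i+O(h^2)$.

**Lemma A.1 (Regular samples).** *Almost surely, the following hold with deterministic constants.*

- **R1.** *For large $n$ and every $x\in M$, the ball $B(x,h)$ contains at least $5D$ sample points, and $B(x,t)$ contains at most $C(t/h)^d\log n$ of them for all $t\ge h$.*
- **R2.** *For large $n$ and every $i$, at most $D/2$ indices $j\neq i$ have $d_{ij}\le\rho_i+\epsilon_0h$, where $\epsilon_0>0$.*
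- **R3.** *For every $\beta>0$ there is $\epsilon>0$ with the following property. If $O\subset\mathbb R^d$ is a finite union of open rational boxes of volume at most $\epsilon$, then for large $n$ every window has at most $\beta|V_z|$ indices with $v_i\in O$.*

*Proof.* R1 follows from Chernoff's bound on an $h/2$-net, a covering argument, and Borel–Cantelli. It gives $\rho_i\le h$ and $|V_z|\asymp\log n$.

A binomial variable with mean at most $C\epsilon\log n$ exceeds $b\log n$ with probability at most $(eC\epsilon/b)^{b\log n}$. For fixed $b$ this is below $n^{-4}$ when $\epsilon$ is small. A union bound over the windows gives R3, since there are countably many sets $O$. For R2, condition on $x_i$ and apply the same bound to $O(1/\epsilon_0)$ shells of width $2\epsilon_0h$ about $x_i$, one of which covers the distances in $[\rho_i,\rho_i+\epsilon_0h]$. ∎

We call a sequence of samples *regular* if it satisfies R1–R3. The proofs of Theorems 4.1 and 4.2 use only regularity.

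**Lemma A.2 (Bandwidths and general position).** *For a regular sequence:*

1. *$ch\le\sigma_i\le h$ for all $i$, and $K_{ij}\ge c$ whenever $i,j$ lie in a common window.*
2. *Let $P:(\mathbb R^d)^q\to\mathbb R$ be continuous with a zero set of measure zero, and let $\beta>0$. There is $c>0$ such that, for large $n$ and in every window, $|P(v_{i_1},\dots,v_{i_q})|\ge c$ for all but a fraction $\beta$ of the $q$-tuples.*

*Proof.* By R1 and S3, all points within $8h$ of $x_i$ are among its $k$ nearest neighbors. If $\sigma_i\ge h$, then at least $4D$ of them have weight at least $1/e$, which exceeds the row sum. If $\sigma_i\le\theta h$, then R1 and R2 bound the off-diagonal sum by $D/2+Ce^{-\epsilon_0/(2\theta)}\log n$. This is less than $D-1$ for small $\theta$, and (1) follows.

By R3, every weak limit $\nu$ of empirical measures of the $v_i$ in windows gives zero mass to compact null sets. So $\nu$ is absolutely continuous. If (2) failed, some such limit would have $\nu^{\otimes q}\{P=0\}\ge\beta$, which is impossible. ∎

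**Lemma A.3 (Score and kernel distance).** *With $\kappa=\|KH\|/\|LH\|$,*

$$
n(1-\kappa)^2\le\|K-\kappa L\|^2\le4nD\delta,\qquad \delta\le\frac{C\|K-L\|^2}{n\log n}.
$$

*Proof.* A matrix $E$ with constant row sum $b$ satisfies $\|EH\|^2=\|E\|^2-b^2$. Take $E=K-\kappa L$. Its diagonal gives the first inequality, and hence $b^2=(1-\kappa)^2D^2\le\|E\|^2/2$. Therefore $\|E\|^2\le2\|EH\|^2=4\delta\|KH\|^2\le4nD\delta$.

The distance between the normalized matrices $KH/\|KH\|$ and $LH/\|LH\|$ equals $\sqrt{2\delta}$ and is at most $2\|K-L\|/\|KH\|$. Finally, $\|KH\|^2\ge cn\log n$ by Lemma A.2. ∎

Define the error of a window by $\xi_z^2=(\log n)^{-2}\sum_{i\in V_z}\sum_{j=1}^n(K_{ij}-\kappa L_{ij})^2$. Lemma A.3 gives

$$
\sum_{z\in Z}\xi_z^2\le C\delta h^{-d}.\tag{1}
$$

We use two further facts.

**(F1)** If the squared distances of two $q$-tuples in $\mathbb R^m$ differ by at most $\epsilon$, then a rigid motion matches the tuples to within $C_q\sqrt\epsilon$. This follows from the inequality $\min_{O\in O(m)}\|OP-Q\|_F^2\le\|P^\top P-Q^\top Q\|_*$ (Powers & Størmer, 1970), after moving the first points to the origin.

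**(F2)** Call $d+1$ indices of $V_z$ a *frame* if their $v_i$ span a simplex of volume at least a fixed constant. By Lemma A.2, any subset containing a fixed positive proportion of $V_z$ contains a frame. Suppose an affine map has Lipschitz constant $O(a)$ and size at most $\epsilon ah$ at the points $x_i$ of a frame. Then on $M\cap B(z,4h)$ it is $O(ah(\epsilon+h))$, and its derivative along $M$ is $O(a(\epsilon+h))$. This follows from $x_i=z+hv_i+O(h^2)$ by interpolation on $T_zM$.

### A.2 Rigidity in One Window

Put $a_i=\sigma_i'/\sigma_i$.

**Lemma A.4 (Local rigidity).** *For every $\beta\in(0,1/4)$ there are $\xi_0,C>0$ such that the following holds for large $n$ and every $Y\in(\mathbb R^m)^n$. If $\xi_z\le\xi_0$, then there are a similarity $S_z$ of $\mathbb R^m$, of ratio $a_z>0$, and a set $V_z'\subset V_z$ with $|V_z'|\ge(1-\beta)|V_z|$, such that*

$$
|a_i/a_z-1|\le C\xi_z,\qquad|y_i-S_zx_i|\le Ca_zh(\sqrt{\xi_z}+h)\qquad(i\in V_z').\tag{2}
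$$

*Moreover, all but a fraction $\beta$ of the pairs in $V_z$ satisfy*

$$
|d'_{ij}-a_zd_{ij}|\le Ca_zh\,\xi_z.\tag{3}
$$

*Proof.* Write $\xi=\xi_z$ and $t_{ij}=d_{ij}/h=|v_i-v_j|+O(h)$. We say that an estimate holds for *most* indices or pairs if the exceptional fraction can be made smaller than any prescribed number by adjusting its constant and decreasing $\xi_0$.

By Markov's inequality, $|K_{ij}-\kappa L_{ij}|\le C\xi$ for most pairs $i\ne j$. Since $K_{ij}\ge c$, these pairs have $L_{ij}>0$. Taking logarithms gives

$$
\frac{d'_{ij}}{a_ih}=t_{ij}+b_i+e_{ij},\qquad|e_{ij}|\le C_1\xi,\tag{4}
$$

where $b_i=(\rho_i'/a_i-\rho_i+\sigma_i\log\kappa)/h$.

We first show that $b_i=O(\xi)$ for most $i$. Let $r=2m+6$, and consider $P=\det(|w_p-w'_q|)_{p,q\le r}$ as a function of $2r$ points in $\mathbb R^d$. It is continuous, and it is analytic on the set where all $w_p\ne w'_q$. That set is dense, and it is connected because $d\ge2$. At $w'=w$ with distinct points, $P$ is the determinant of a Euclidean distance matrix, which is nonzero (Schoenberg, 1937). Hence the zero set of $P$ is null.

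Fix $\beta'>0$, and suppose that $|b_i|>\Lambda\xi$ for at least a fraction $\beta'$ of the indices. Choose $C_1$ so that (4) fails for at most a fraction $\beta'^r/(4r^2)$ of the pairs. By Lemma A.2, choose $c_1>0$ so that at most a fraction $\beta'^r/4$ of the choices of $r$ rows and $r$ columns give $|\det(t_{ij})|<c_1$. Sampling rows and columns independently, we find a submatrix in which every row has $|b_i|>\Lambda\xi$, every entry satisfies (4), and $|\det(t_{ij})|\ge c_1$. On this submatrix,

$$
\frac1{2b_i}\Big(\frac{d_{ij}'^2}{a_i^2h^2}-t_{ij}^2-b_i^2\Big)=t_{ij}+e_{ij}+\frac{2t_{ij}e_{ij}+e_{ij}^2}{2b_i}=t_{ij}+O\big(C_1\xi+C_1/\Lambda\big).
$$

A matrix of squared distances between points of $\mathbb R^m$ has rank at most $m+2$. So the left side has rank at most $2m+5<r$. The right side is invertible when $\Lambda$ is large and $\xi_0$ is small. This contradiction proves the claim.

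Thus, for most pairs, $d'_{ij}=a_ih(t_{ij}+O(\xi))=a_jh(t_{ij}+O(\xi))$. Also $t_{ij}\ge c$ for most pairs, by Lemma A.2. Hence $a_i/a_j=1+O(\xi)$ for most pairs. Choose $j$ for which this holds for most $i$, and set $a_z=a_j$. This proves (3) and the first part of (2).

By averaging, there is a frame whose pairs satisfy (3) and such that most $i$ satisfy (3) with every member of the frame. Applying (F1) to the frame gives $S_z$. Applying it to the frame together with $i$ gives a similarity $S^i$ of ratio $a_z$, with error $O(a_zh\sqrt\xi)$ at these $d+2$ points. Now (F2), applied to $S^i-S_z$, gives the second part of (2). ∎

### A.3 Proof of Theorem 4.1

We use the following regularity theorem.

**(F3)** Let $u\in W^{1,d}$ be a map between closed, connected, oriented smooth Riemannian $d$-manifolds. Suppose that almost everywhere its differential is a nonnegative multiple of an orientation-preserving isometry. Then $u$ is continuous (Goldstein et al., 2019). For $d\ge3$, it is constant or a smooth conformal local diffeomorphism (see Liimatainen & Salo, 2014). For $d=2$, it is holomorphic, by Weyl's lemma in isothermal coordinates.

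Call $z,z'$ *adjacent* if $B(z,2h)\cap B(z',2h)$ meets $M$. By R1, adjacent windows satisfy $|V_z\cap V_{z'}|\ge c_0\max(|V_z|,|V_{z'}|)$ for a constant $c_0>0$. Fix $\beta<c_0/4$ in Lemma A.4. Then $V_z'\cap V_{z'}'$ contains a frame whenever both sets are defined.

Lemma A.3 gives $\kappa\to1$. Put $\tau=\max\{(\delta/h)^{1/4},h^{1/(2d)}\}$, which tends to zero. Call $z$ *good* if $\xi_z\le\tau$ and $a_zh\le\tau$, and *bad* otherwise. All $o(\cdot)$ estimates below are uniform over good windows.

**Step 1: Packing and separation.** Fix $R$. Each neighbor of $y_i$ within distance $R\sigma_i'$ has weight at least $e^{-R}$, and $k>De^R$. So this ball contains at most $De^R$ points, and all of them have weight at least $e^{-R}$ in row $i$.

Suppose several balls $B(y_i,\sigma_i'/2)$ share a point. All their centers lie in the double of the largest one, so there are at most $eD$ of them. Integrating over $N$ gives $\sum_i\min(\sigma_i',1)^d\le C\log n$. Since $\sigma_i'\asymp a_zh$ for $i\in V_z'$,

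$$
\sum_{z:\ \xi_z\le\tau}\min(a_zh,1)^d\le C.\tag{5}
$$

By (1) and (5), the number of bad windows is at most $C\delta h^{-d}\tau^{-2}+C\tau^{-d}=o(h^{1-d})$.

Next, fix $\epsilon>0$. For large $n$, all good $z,z'$ with $|z-z'|\ge\epsilon$ satisfy

$$
|S_zz-S_{z'}z'|>2(a_z+a_{z'})h.\tag{6}
$$

Indeed, suppose that (6) fails and $a_z\ge a_{z'}$. For $i\in V_z'$ and $j\in V_{z'}'$ we then have $d'_{ij}\le C\sigma_i'$, so $L_{ij}\ge c$. But $K_{ij}\le e^{-c\epsilon/h}$. This gives $\xi_z\ge c$, a contradiction.

**Step 2: Gluing the local maps.** Let $\pi$ be the nearest-point projection onto $N$, which is smooth near $N$. For good $z$, put $F_z=\pi\circ S_z$ on $M\cap B(z,4h)$. We write $\nabla$ for derivatives along $M$.

Fix $y=y_{i_0}$ with $i_0\in V_z'$. For $i\in V'_z$, the component of $y_i-y$ normal to $T_yN$ is $O((a_zh)^2)=o(a_zh)$. By (2), we can apply (F2) to the normal component of $S_z-y$. This gives

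$$
F_z=S_z+o(a_zh),\qquad\nabla F_z=\nabla S_z+o(a_z).\tag{7}
$$

For adjacent good windows, (2) and (F2) give, on the overlap,

$$
a_{z'}/a_z=1+O(\xi_z+\xi_{z'}),\qquad F_z-F_{z'}=o(a_zh),\qquad\nabla F_z-\nabla F_{z'}=o(a_z).\tag{8}
$$

Let $\hat M$ and $\hat N$ be the orientation double covers, with their canonical orientations and lifted metrics. They may be disconnected. Embed $\hat N$ isometrically in a Euclidean space by Nash's theorem. By (7), $F_z$ is a local diffeomorphism. It therefore has an orientation-preserving lift $\hat F_z$, which sends a point with an orientation to its image with the image orientation. Two adjacent good windows lift to the same sheet, because their differentials are close. So (8) also holds for the lifts.

Take a smooth partition of unity $\phi_z$ supported in $B(z,2h)$, with $|\nabla\phi_z|\le C/h$. Set $\hat F_z=0$ for bad $z$, and define $f_n=\sum_z\phi_z\hat F_z$ on $\hat M$. Let $E_n\subset\hat M$ be the set lying over the balls $B(z,2h)$ with $z$ bad. It has volume $o(h)$, and $|\nabla f_n|\le C/h$ on it. At a point outside $E_n$ lying over $B(z,2h)$, (8) gives

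$$
f_n=\hat F_z+o(a_zh),\qquad\nabla f_n=\nabla\hat F_z+o(a_z).\tag{9}
$$

Together with (5), this yields

$$
\int_{E_n}|\nabla f_n|\to0,\qquad\int_{\hat M\setminus E_n}|\nabla f_n|^d\le C.\tag{10}
$$

The $f_n$ are therefore bounded in $W^{1,1}$. Along a subsequence they converge in $L^1$ and almost everywhere to a map $\hat f$, and $\hat f\in W^{1,d}$ by (10). By (9), $\hat f$ takes values in $\hat N$ and commutes with reversal of orientation.

**Step 3: Removing the damaged set.** Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\hat M$. The functions $G_n=\mathcal M(|\nabla f_n|1_{E_n^c})$ are bounded in $L^d$. Pass to a subsequence along which $\mu_l=\lim_n\operatorname{vol}\{G_n>2^l\}$ exists for every $l\ge1$. Fatou's lemma gives $\sum_l2^{ld}\mu_l<\infty$. For $\lambda=2^l$, put

$$
A_n=E_n\cup\{G_n>\lambda\}\cup\{\mathcal M(|\nabla f_n|1_{E_n})>\lambda\}.
$$

By (10) and the weak $(1,1)$ inequality, $\operatorname{vol}A_n\le\epsilon_\lambda\lambda^{-d}$ for large $n$, where $0<\epsilon_\lambda\to0$ as $\lambda\to\infty$.

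On each component of $\hat M$ we have the pointwise estimate

$$
|f_n(x)-f_n(x')|\le C\operatorname{dist}(x,x')\big(\mathcal M|\nabla f_n|(x)+\mathcal M|\nabla f_n|(x')\big)
$$

(Hajłasz & Koskela, 2000). So $f_n$ agrees outside $A_n$ with a bounded $C\lambda$-Lipschitz map $g_n$, where $C$ does not depend on $\lambda$. Along a diagonal subsequence, for each $\lambda$, the $g_n$ converge uniformly to a map $g=g^\lambda$. By Fatou's lemma, $\operatorname{vol}\{g\ne\hat f\}\le\epsilon_\lambda\lambda^{-d}$.

**Step 4: The limit is conformal.** Extend the volume form of $\hat N$ to a smooth compactly supported form $\omega$ on the ambient space. Define $J(u)$ by $u^*\omega=J(u)\operatorname{vol}$, and put $W(B)=d^{-d/2}\|B\|_F^d$. For a linear map $B$ between oriented Euclidean $d$-spaces, $W(B)\ge\det B$. Equality holds exactly when $B$ is a nonnegative multiple of an orientation-preserving isometry.

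Almost everywhere outside $A_n$ we have $\nabla g_n=\nabla f_n$, and the relevant $a_z$ are at most $C\lambda$. There (7) and (9) give $W(\nabla g_n)=J(g_n)+o(1)$. On $A_n$, both terms are $O(\lambda^d)$. Minors of gradients converge weakly under uniform convergence of uniformly Lipschitz maps (Dacorogna, 2008). Using this and the convexity of $W$,

$$
\int W(\nabla g)\le\limsup_n\int W(\nabla g_n)\le\int J(g)+C\epsilon_\lambda.\tag{11}
$$

It follows that the nonnegative function $W(\nabla\hat f)-J(\hat f)$ has integral at most $C\epsilon_\lambda$ over $\{g=\hat f\}$. Letting $\lambda\to\infty$ shows that it vanishes almost everywhere.

A Sobolev map sends each component of $\hat M$ into one component of $\hat N$, so (F3) applies. Thus $\hat f$ is smooth and descends to a smooth map $f:M\to N$. This map is either constant, or open and conformal away from finitely many critical points.

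**Step 5: Convergence.** Step 4 gives $\int J(g)\le\int W(\nabla g)+C\epsilon_\lambda$. Clarkson's inequality states that

$$
W\Big(\frac{B-B'}2\Big)\le\frac{W(B)+W(B')}2-W\Big(\frac{B+B'}2\Big).
$$

Combining these with (11) and weak lower semicontinuity, we obtain $\limsup_n\int W(\nabla g_n-\nabla g)\le C\epsilon_\lambda$. Since $\lambda$ is arbitrary, $\nabla f_n\to\nabla\hat f$ in measure. By (7) and (9), all but $o(h^{-d})$ windows are good and satisfy

$$
S_zz=f(z)+o(1),\qquad\nabla S_z(z)=\nabla f(z)+o(1).\tag{12}
$$

In such a window, apply Lemma A.4 again with any $\beta'<\beta$. The new set of indices meets $V_z'$, so the new ratio is $(1+o(1))a_z$. Hence all but a fraction $\beta'$ of the $y_i$ in the window lie within $O(a_zh)$ of $S_zz$, and they satisfy $y_i=f(x_i)+o(1)$. As $\beta'$ is arbitrary and $N$ is bounded, $\frac1n\sum_i|y_i-f(x_i)|^2\to0$. Since $Y$ is non-collapsing, $f$ is not constant.

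**Step 6: The limit is injective.** Suppose that it is not. Since $f$ is open, some regular value has two preimages. Hence there are closed sets $U,U'\subset\hat M$, with disjoint projections to $M$, that $\hat f$ maps diffeomorphically onto the same small closed ball $B\subset\hat N$.

Every point of $\hat M$ is within $C\epsilon_\lambda^{1/d}/\lambda$ of $\{g=\hat f\}$. So $\|g-\hat f\|_\infty\le C\epsilon_\lambda^{1/d}$ for large $\lambda$. Let $\hat\pi$ be the nearest-point projection onto $\hat N$. For large $\lambda$, and then large $n$, the map $\hat\pi\circ g_n$ is uniformly close to $\hat f$. By Brouwer degree, the images of $U$ and $U'$ under this map both contain the concentric half-ball of $B$. The image of $A_n$ has volume at most $C\epsilon_\lambda$, so it does not cover that half-ball.

Thus there are $u\in U\setminus A_n$ and $u'\in U'\setminus A_n$ with $\hat\pi f_n(u)=\hat\pi f_n(u')$. Take $z,z'\in Z$ within $h$ of their projections. These windows are good and stay a fixed distance apart. By (7) and (9), $|S_zz-S_{z'}z'|\le(1+o(1))(a_z+a_{z'})h$, contradicting (6).

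So $f$ is injective. It has no critical points, because a holomorphic map is not injective near a critical point. Its image is open and closed in $N$. Therefore $f$ is a conformal diffeomorphism. ∎

### A.4 Proof of Theorem 4.2

We keep the notation and the subsequence of Section A.3.

**The case $\delta=o(h^2)$.** Let $a(\cdot)$ be the conformal factor of $f$, and fix $R>\max a$. Put $u_n=\sum_{z\text{ good}}\phi_z\min(a_z,R)$. By (12), $u_n\to a$ in $L^1(M)$. The bad windows contribute $o(1)$ to $\int|\nabla u_n|$. By (8), Cauchy–Schwarz and (1), the rest is at most

$$
Ch^{d-1}\sum_z\xi_z\le C\sqrt\delta/h\to0.
$$

Hence $a$ is constant, and $f$ is a 1-similarity.

**The case $\delta=o(h^{4s})$.** By the first case, $a$ is constant. Let $q=\binom{d+s+1}{d}$, the dimension of the space of polynomials of degree at most $s+1$ on $\mathbb R^d$. We may assume that $\beta<1/(4q^2)$ was chosen in Section A.3.

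Fix $x\in M$. By (1), all but $o(h^{-d})$ windows have $\xi_z=o(h^{2s})$. So there are good windows $z=z_n\to x$ that satisfy both this estimate and (12). By Lemma A.2, each contains $q$ indices in $V_z'$ whose pairs satisfy (3) and whose $v_i$ have a Vandermonde determinant, in degree $s+1$, bounded away from zero. By (F1), there are similarities $T_n$ of ratio $a_z$ with

$$
|T_nx_i-y_i|=o(h^{s+1})
$$

at these $q$ indices. The indices contain a frame, so (F2) applies to $T_n-S_z$. Along a subsequence, $T_n$ therefore converges to a similarity $T$ of ratio $a$, with $Tx=f(x)$ and $\nabla T(x)=\nabla f(x)$.

Parametrize $M$ as a graph $\gamma_z$ over $T_zM$, and put $\Psi_n=(\mathrm{id}-\pi)\circ T_n\circ\gamma_z$. These maps have uniformly bounded derivatives near $0$, and $\Psi_n(hv_i)=o(h^{s+1})$. Their Taylor polynomials $P_n$ of degree $s+1$ also satisfy $P_n(hv_i)=o(h^{s+1})$. By the Vandermonde bound, the coefficients of $v\mapsto P_n(hv)$ are $o(h^{s+1})$. So all coefficients of $P_n$ tend to zero. In the limit, $T$ and $\pi\circ T$, restricted to $M$, have the same derivatives at $x$ up to order $s+1$.

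The local map $\psi=f^{-1}\circ\pi\circ T$ of $M$ fixes $x$ and has the identity as its differential there. In normal coordinates $w$ at $x$, it preserves the metric up to an error $O(|w|^{s+1})$. Suppose that $\psi(w)-w$ has a lowest nonzero homogeneous term $Q$ of degree $l\in[2,s+1]$. The term of degree $l-1$ in the change of the metric is $\nabla Q+\nabla Q^\top$, so it vanishes. But a vector field with antisymmetric gradient is affine, a contradiction. Hence $f$ and $T$ have the same derivatives at $x$ up to order $s+1$.

Now define

$$
G(x',x'')=|f(x')-f(x'')|^2-a^2|x'-x''|^2.
$$

In local coordinates, write $G_{I,J}(x)=\partial_{x'}^I\partial_{x''}^JG(x,x)$ for multi-indices $I,J$. Replacing $f$ by $T$ makes $G$ vanish. Since $x$ was arbitrary, $G_{I,J}\equiv0$ whenever $|I|,|J|\le s+1$.

We show by induction on $p\le2s+3$ that all $G_{I,J}$ of total order $p$ vanish. Suppose those of order $p-1$ do. Differentiating them along the diagonal gives $G_{I,J}=(-1)^{|J|}G_{I+J,0}$ at order $p$. If $p\le2s+2$, split $I+J$ into two parts of order at most $s+1$ to see that this is zero. If $p=2s+3$, the symmetry of $G$ gives $G_{I,0}=G_{0,I}=-G_{I,0}$ for $|I|=p$.

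Thus $G=O(|x'-x''|^{2s+4})$, which says that $f$ is an $(s+1)$-similarity. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Let $Y=f(X)$. Small spheres have measure zero in $N$, so almost surely, for large $n$, nearest neighbors are unique and $L$ is defined. Put $p=1$ in the first two cases and $p=2s$ in the third. Let $\ell_i=\min\{h\log^2n,\operatorname{dist}(x_i,\Sigma)\}$, omitting the second term when there are no cuts, and put $\eta_i=h^p+e^{-c\ell_i/h}$. We claim that

$$
\sum_j(K_{ij}-L_{ij})^2\le C\eta_i^2\log n.\tag{13}
$$

The left side is at most $2D$, so we may assume that $\ell_i/h$ is large and $\eta_i$ is small.

Rescale $Y$ by $1/a(x_i)$, which does not change $L$. If $d_{ij}\le\ell_i$, then $|d'_{ij}-d_{ij}|\le Cd_{ij}^{1+p}$. Otherwise $d'_{ij}\ge c\ell_i$, because $f$ is injective and maps $M\cap B(x_i,\ell_i)$ onto a set containing $N\cap B(y_i,c\ell_i)$. In particular, $\rho_i'=\rho_i+O(h^{1+p})$. Since $f$ is bi-Lipschitz on each of finitely many pieces, the upper bound in R1 also holds for $Y$. So all $j$ with $d_{ij}\le\ell_i$ are among the $k$ nearest neighbors of $i$ in both representations.

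Let $w(\sigma)$ and $w'(\sigma)$ be the two $i$-th rows, computed with a common bandwidth $\sigma\in[\sigma_i/2,2\sigma_i]$. For $d_{ij}\le\ell_i$, we have $|w_j-w'_j|\le Ch^pe^{-cd_{ij}/h}$. The remaining entries of either row are $O(e^{-c\ell_i/h})$, and their sum is $O(e^{-c\ell_i/h}\log n)$. Hence

$$
\|w-w'\|_1\le C\eta_i\log n,\qquad\|w-w'\|_2^2\le C\eta_i^2\log n.
$$

By R1 and R2, at least $D$ indices have $\epsilon_0h\le d_{ij}-\rho_i\le h$. Thus $\sigma\,\partial_\sigma\sum_jw_j\ge c\log n$ on this interval. The row-sum constraint and monotonicity in $\sigma$ then give $\sigma_i'/\sigma_i=1+O(\eta_i)$. Since $\|\sigma\,\partial_\sigma w\|_2^2\le C\log n$, (13) follows.

By Lemma A.3, $\delta\le\frac Cn\sum_i\eta_i^2$. Without cuts this is $O(h^{2p})$. With cuts, R1 shows that at most $Cnt$ points lie within distance $t\ge h$ of $\Sigma$, and the bound is $O(h)$. ∎

*Proof of Corollary 4.4.* Suppose one of the lower bounds held with no deterministic constant. By a diagonal choice over the countably many conditions in R3, we could form a regular sequence of samples, and configurations with $\operatorname{Var}Y\ge v$, along which $\delta$ is of smaller order than claimed. Sections A.3 and A.4 would then produce a map that the relevant row of the table excludes.

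The upper bounds follow from Theorem 4.3 once $v$ is less than the variance of $f(x_1)$. In the locally conformally flat case, triangulate $M$ so that each closed simplex lies in a conformal chart. Shrink and translate these pieces to disjoint subsets of one conformal chart of $N$. This gives a piecewise conformal map.

For the last row, all 1-similarities have the same ratio, determined by the volumes. They therefore form a compact set in the smooth topology. The $s$-similarities form nested closed subsets, since they are defined by the vanishing of derivatives of $G$ on the diagonal. If all these subsets are nonempty, a single map $f$ belongs to all of them, and Theorem 4.3 applies to it for every $s$.

If $M$ and $N$ are analytic, then so is $f$, because it intertwines their exponential maps. Then $G$ is analytic on the connected manifold $M\times M$ and vanishes to infinite order on the diagonal. Hence $G\equiv0$, and $f$ extends to a similarity of $\mathbb R^m$. ∎
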